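# The Cost of Splitting a Long Clause

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted gadgets, in the sense of Trevisan, Sorkin, Sudan and Williamson, that reduce a clause of length $k$ to constraints of bounded arity. For clauses of length at most $l\ge3$, the textbook reduction has performance $\lceil (k-2)/(l-2)\rceil$, and those authors proved a lower bound of $k/l$. We show that neither bound has the right leading constant. For fixed $l$ and $k\to\infty$, the optimal performance is $c_lk+o(k)$, where $0.7\le c_3<0.897$ and $c_l=(1-l^{-l+O(1)})/(l-2)$.

Thus the textbook reduction can be beaten for every $l$ once $k$ is large. For $l=3$ it can even be beaten in total clause weight. Up to rounding, it is optimal in total weight for $l\ge4$, and optimal among gadgets with perfect completeness for all $l\ge3$.

For three families of binary constraints we also determine the order of the second term. The optimal performance is $k/2+\Theta(\sqrt k)$ for 2LIN and 2CSP, and $3k/2+\Theta(\sqrt k)$ for 2SAT. The best earlier gadgets known to us have leading terms $k$ and $5k/2$.

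## 1 Introduction

The first gadget most of us meet is the one that turns SAT into 3SAT [10]. It replaces the clause $x_1\vee\dots\vee x_k$ by the chain

$$x_1\vee x_2\vee y_1,\quad \neg y_1\vee x_3\vee y_2,\quad\dots,\quad \neg y_{k-3}\vee x_{k-1}\vee x_k .$$

If the long clause is true, all $k-2$ short clauses can be satisfied. If it is false, one of them must fail. In the terminology of Bellare, Goldreich and Sudan [4], this gadget has performance $k-2$. A general gadget of performance $\alpha$ is a weighted collection of constraints whose optimum is $\alpha$ when the source constraint holds and at most $\alpha-1$ when it does not. The smaller $\alpha$ is, the more of an approximation gap survives the reduction.

Trevisan, Sorkin, Sudan and Williamson [13] showed how to find optimal gadgets by linear programming, and settled many small cases by computer. Their last result concerns an infinite family, which no such computation can settle. They observe that the chain of $l$-clauses has performance $\lceil(k-2)/(l-2)\rceil$, and they prove that every gadget has performance at least $k/l$. For 3SAT this leaves a factor of three.

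One might expect the chain to be optimal, and in two restricted senses we prove that it is. The weaker sense concerns *perfect* gadgets, in which every clause can be satisfied whenever the source clause holds. These have performance at least $(k-2)/(l-2)$ for every $l\ge3$. The stronger sense applies when $l\ge4$: every gadget, perfect or not, has total weight at least $(k-2)/(l-2)$.

Nevertheless the chain does not have optimal performance. For fixed $l$ the optimum is $c_lk+o(k)$ for a constant $c_l$, and we prove that

$$l^{-l-3}\ \le\ 1-(l-2)c_l\ \le\ (l-1)^{2-l}\qquad(l\ge3).$$

There is always a saving, and these bounds locate it within a factor polynomial in $l$. For 3SAT the saving exceeds ten percent: $0.7\le c_3\le147/164$. For large $k$ there are even 3SAT gadgets of total weight below $0.962k$.

For binary targets our bounds are sharper. The optimal performance is $k/2+\Theta(\sqrt k)$ for 2LIN and 2CSP, and $3k/2+\Theta(\sqrt k)$ for 2SAT. The gadgets achieving this store the index of a true literal in a long code, and they join every primary variable weakly to every bit of the code.

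Our gadgets are large, but their size can be made linear in $k$ at an arbitrarily small loss in the leading constant. We do not determine $c_l$ exactly, and we claim no new inapproximability ratios.

**Related work.** Ansótegui and Levy constructed gadgets from long clauses to 2SAT [1] and to 2LIN [2], the latter with a view to quantum annealers. Their 2LIN gadget has performance $k-1$ and total weight $3(k-1)/2$. Writing its equations as clauses gives a 2SAT gadget of performance $5k/2-O(1)$. We know of no earlier gadgets with smaller leading constants. Gadgets from Hadamard predicates of large arity, and their limitations, are studied in [9, 11].

Our lower bounds start, as that of [13] does, from the $k$ assignments with a single true variable. What is new is a rule for erasing auxiliary variables according to how often they are used. Lemma 3.3 is a weighted form of the standard long-code assignment tester [4, 5, 7]. We also borrow hyperplane rounding [8] and the sequential at-most-one encoding [12].

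**Organization of this paper.** Section 2 fixes notation and tabulates the results. Section 3 proves three lemmas for assembling gadgets. The constructions are in Section 4 and the lower bounds in Section 5.

## 2 Definitions

Write $\mathrm{OR}_k=x_1\vee\dots\vee x_k$. Let $e_1,\dots,e_k$ be the unit vectors in $\{0,1\}^k$, and let $|x|$ be the number of ones in $x$. Throughout, $k\ge3$.

**Definition 2.1** The target families are the following.

- **$l$SAT** consists of the disjunctions of at most $l$ literals.
- **2LIN** consists of the equations modulo 2 in at most two variables.
- **2CSP** consists of all Boolean functions of at most two variables.

Each family is closed under complementing a variable, so $\mathrm{OR}_k$ represents every clause of length $k$. Repeated literals in a clause are merged. It is convenient to tolerate constant constraints, since deleting them increases neither of the two measures defined next.

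**Definition 2.2** Let $F(x,y)=\sum_jw_jC_j(x,y)$ be a finite sum of constraints from a family $\mathcal F$, with weights $w_j>0$, on primary variables $x_1,\dots,x_k$ and auxiliary variables $y$. It is an **$\alpha$-gadget** reducing $\mathrm{OR}_k$ to $\mathcal F$ if

1. $F(x,y)\le\alpha$ for all $x,y$;
2. $F(0,y)\le\alpha-1$ for all $y$;
3. for every $x\ne0$ there is a $y$ with $F(x,y)=\alpha$.

Its **performance** is $\alpha$ and its **weight** is $W=\sum_jw_j$. It is **strict** if equality is attained in condition 2, and **perfect** if $\alpha=W$. A **one-hot gadget** is defined in the same way, except that condition 3 is required only for $x=e_1,\dots,e_k$.

One-hot gadgets are the $S$-partial gadgets of [13] for $S=\{e_1,\dots,e_k\}$. Every gadget is a one-hot gadget.

For a Boolean variable $v$, put $\tilde v=2v-1$. A function of degree at most two has a unique expansion

$$Q=Q_0+\sum_vQ_v\tilde v+\sum_{\{u,v\}}Q_{uv}\tilde u\tilde v .$$

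We call such a function **quadratic** and set $\|Q\|=\sum|Q_v|+\sum|Q_{uv}|$. For the binary targets, let $\kappa=1$ for 2LIN and 2CSP, and $\kappa=3$ for 2SAT.

| target | earlier gadget | our gadget | our lower bound |
|---|---|---|---|
| 2LIN, 2CSP | $k-1$ | $k/2+O(\sqrt k)$ | $k/2+\Omega(\sqrt k)$ |
| 2SAT | $5k/2-O(1)$ | $3k/2+O(\sqrt k)$ | $3k/2+\Omega(\sqrt k)$ |
| 3SAT | $k-2$ | $0.897k$ | $0.7(k-2)$ |
| $l$SAT | $\lceil\frac{k-2}{l-2}\rceil$ | $(1-l^{-l-3})\frac{k}{l-2}+o(k)$ | $(1-(l-1)^{2-l})\frac{k-2}{l-2}$ |

Table 1: Performance of gadgets for $\mathrm{OR}_k$, for fixed $l\ge3$ and large $k$. The earlier lower bound in the last two rows is $k/l$ [13].

## 3 The Basic Tools

In this section and in Section 4.2, the **cost** of a gadget means either its performance throughout or its weight throughout.

**Lemma 3.1** Fix a target family. The infimum of the costs of gadgets for $\mathrm{OR}_k$, divided by $k$, tends to a finite limit $c$. The same holds for one-hot gadgets, with a limit $c^\circ$.

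**Proof:** Gadgets exist for every target, as recalled in the introduction. Given gadgets for $\mathrm{OR}_a$ and $\mathrm{OR}_b$, apply them to

$$x_1\vee\dots\vee x_{a-1}\vee z\qquad\text{and}\qquad\neg z\vee x_a\vee\dots\vee x_{a+b-2},$$

using disjoint auxiliary variables and a new variable $z$. If $x=0$, one of these clauses fails. Otherwise some value of $z$ satisfies both, and when $x=e_i$ it makes exactly one literal true in each. So the sum is a gadget for $\mathrm{OR}_{a+b-2}$, and two one-hot gadgets likewise give a one-hot gadget. Costs add. The infimum is therefore subadditive as a function of $k-2$, and Fekete's lemma applies. □

Chaining copies of one fixed gadget in this way gives, for every $\delta>0$ and all large $k$, a gadget of cost at most $(c+\delta)k$ with $O_\delta(k)$ variables and constraints.

**Lemma 3.2** For the target $l$SAT with $l\ge3$, we have $c\le(1+c^\circ)/(l-1)$.

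**Proof:** Split $(l-1)N$ primary variables into $N$ groups of size $l-1$. For group $i$, introduce the clause $x_{i,1}\vee\dots\vee x_{i,l-1}\vee\neg y_i$ with weight 1. Add a one-hot gadget on $y_1,\dots,y_N$.

If group $i$ contains a true variable, then $y=e_i$ lets both parts reach their maxima. If $x=0$, then either $y=0$ or one of the $N$ clauses fails, and in both cases we lose at least 1. The result is a gadget whose cost is $N$ plus that of the one-hot gadget. □

The next lemma lets us add any slowly varying function to a quadratic objective, exactly and at small expense.

**Lemma 3.3** Let $H:\{0,1\}^N\to\mathbb R$ change by at most $p_i$ when its $i$th argument is flipped, and let $P=\sum_ip_i$. Then there is a quadratic $Q(y,y')$, with finitely many additional variables $y'$, such that $\max_{y'}Q(y,y')=H(y)$ for all $y$ and $\|Q\|=O(P)$. The implied constant is absolute.

**Proof:** We may assume $\min H=0$, so that $H\le P$. Let $Z=\{0,1\}^N$, and introduce a Boolean variable $A(g)$ for every $g:Z\to\{0,1\}$. The long code of $z\in Z$ is the assignment $A_z(g)=g(z)$. For independent uniform $g,g',g''$, let $\epsilon_1,\epsilon_2,\epsilon_3$ be the failure probabilities of the tests

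$$A(g)\oplus A(g')=A(g\oplus g'),\qquad A(g)A(g')=A(gg'\oplus g'')\oplus A(g''),\qquad A(g)\ne A(g\oplus1).$$

Put $\epsilon(A)=\epsilon_1+\epsilon_2+\epsilon_3$. Long codes have $\epsilon(A_z)=0$.

We claim that every $A$ is within relative distance $16\epsilon(A)$ of a long code. The linearity-testing theorem [6, 3] states that $A$ is within relative distance $\epsilon_1$ of a linear function $g\mapsto\bigoplus_{z\in T}g(z)$. If $|T|=1$, the claim follows. If $T=\emptyset$, this linear function always fails the third test. If $|T|\ge2$, it fails the second test whenever the bilinear form $\bigoplus_{z,z'\in T,\,z\ne z'}g(z)g'(z')$ equals 1. The form is nonzero, so this has probability at least $1/4$. Each query is uniformly distributed, so in the last two cases $4\epsilon_1+\epsilon_2+\epsilon_3\ge1/4$. Then $16\epsilon(A)\ge1$, and the claim is trivial.

Let $\chi_i(z)=z_i$, and let $\xi_t(z)$ be the indicator of $H(z)>t$. Define

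$$\Phi(y,A)=\sum_ip_i\Pr_g[A(g)\oplus A(g\oplus\chi_i)=y_i]+\int_0^P\Pr_g[A(g)\oplus A(g\oplus\xi_t)=1]\,dt-64P\epsilon(A).$$

For a long code,

$$\Phi(y,A_z)=P-\sum_{i:\,y_i\ne z_i}p_i+H(z)\le P+H(y),$$

with equality at $z=y$. Replacing an arbitrary $A$ by a nearest long code changes each of the displayed probabilities by at most $32\epsilon(A)$. It therefore changes the first two terms by at most $64P\epsilon(A)$ in total, and cannot decrease $\Phi$. Hence $\max_A\Phi(y,A)=P+H(y)$.

Up to an additive constant, $\Phi$ is a finite nonnegative combination, of total weight $O(P)$, of Boolean functions of at most four variables. Each such function is a sum of at most 16 indicators of events $u=a$, where $u$ is its tuple of variables and $a$ is a fixed pattern. This indicator equals $\max_{s\in\{0,1\}}s\,(1-d(u,a))$, where the Hamming distance $d(u,a)$ is affine in $u$. Using a fresh variable $s$ for each indicator and adjusting the constant term gives $Q$. □

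## 4 Improved Gadgets

### 4.1 2LIN, 2CSP and 2SAT

The gadget below selects an index $j$ through a long code and reads $x_j$ by correlating the code with $x$. The primary variables act on a typical bit of the code with random signs, so their combined effect has order $\sqrt k$. Holding the code approximately in place is therefore cheap, and Lemma 3.3 corrects the remaining error.

**Theorem 4.1** For each binary target there is a strict gadget for $\mathrm{OR}_k$ of performance at most $\kappa k/2+O(\sqrt k)$. Its weight is at most $k+O(\sqrt k)$ for 2LIN and 2CSP, and at most $2k+O(\sqrt k)$ for 2SAT.

**Proof:** Let $R=\lceil\sqrt k\rceil$. Introduce a variable $y_g$ for each $g\in\{\pm1\}^k$. With $g$ uniform, put

$$Q^{(1)}(x,y)=\mathbb E_g\Big[\tilde y_g\sum_ig_ix_i\Big],\qquad H_2(y)=R\max_j\mathbb E_g[\tilde y_gg_j].$$

Substituting $x_i=(1+\tilde x_i)/2$ shows that $Q^{(1)}$ has constant term zero and

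$$\|Q^{(1)}\|=\frac k2+\frac12\,\mathbb E\Big|\sum_ig_i\Big|\le\frac{k+\sqrt k}2 .$$

Exchanging the two maxima gives

$$V(x):=\max_y\big(Q^{(1)}(x,y)+H_2(y)\big)=\max_j\mathbb E_g\Big|Rg_j+\sum_ig_ix_i\Big| .$$

Clearly $V(0)=R$. Suppose $|x|=m\ge1$. Let $S_n$ denote a sum of $n$ independent uniform signs, and let $\psi(m)=\mathbb E|S_{m-1}+R+1|$. An index $j$ with $x_j=1$ gives the value $\psi(m)$. An index with $x_j=0$ gives the average of $\psi(m)$ and $\mathbb E|S_{m-1}+R-1|$. This is no larger, because $a\mapsto\mathbb E|S_{m-1}+a|$ is even and convex. Thus $V(x)=\psi(m)$.

We have $\psi(1)=R+1$. Adding a random sign to an integer changes its expected absolute value only when the integer is zero, so

$$\psi(m+1)-\psi(m)=\Pr[S_{m-1}=-R-1]\le\frac1{R+2}.$$

The inequality holds because each of the $R+2$ values $-R-1,-R+1,\dots,R+1$ is at least as likely as $-R-1$. Put $H_3(x)=-\psi(\max\{|x|,1\})$. Then $V(x)+H_3(x)$ equals $0$ for $x\ne0$ and $-1$ for $x=0$.

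Lemma 3.3 applies to $H_2$ with $P=2R$ and to $H_3$ with $P=k/(R+2)$. It gives quadratics $Q^{(2)}$ and $Q^{(3)}$ of norm $O(\sqrt k)$, whose additional variables we take to be disjoint. The sum $Q=Q^{(1)}+Q^{(2)}+Q^{(3)}$ satisfies $\|Q\|\le k/2+O(\sqrt k)$, and its maximum over all auxiliary variables is $\mathrm{OR}_k(x)-1$. At $x=e_1$ this maximum is 0 and $Q^{(1)}\le1$, so

$$-Q_0\le1+\|Q^{(2)}\|+\|Q^{(3)}\|=O(\sqrt k).$$

It remains to express $Q$ by constraints. Each of $\pm\tilde v$ equals $2C-1$ for a literal $C$. Each of $\pm\tilde u\tilde v$ equals $2C-1$ for an equation $C$, and also equals $2C'+2C''-3$ for two 2-clauses $C',C''$. These substitutions give a weighted sum of constraints equal to $Q-Q_0+K$, with a constant $K\le\kappa\|Q\|$. It is a strict gadget of performance $K-Q_0$. Its weight is $2\|Q\|$ with equations and at most $4\|Q\|$ with clauses. □

### 4.2 $l$SAT

Suppose we must force one of many variables $z_1,\dots,z_m$ to be true, and the intended assignments make exactly one of them true. A random clause $z_{i_1}\vee\dots\vee z_{i_l}$ is then rarely satisfied. Such clauses add almost nothing to the performance, yet they push the $z$'s towards 1. We let them do an $\varepsilon$ share of the work.

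The difficulty is that they reward turning on many $z$'s. We arrange that this pays substantially only when a constant fraction of the primary variables are true. Such dense inputs can be penalized for less than we have saved. The next lemma does the accounting for one-hot gadgets, after which Lemma 3.2 supplies ordinary ones. Let $\nu=0$ if cost means performance, and $\nu=1$ if it means weight.

**Lemma 4.2** Let $l\ge3$, $0<\varepsilon\le1$ and $\mu\ge0$. Suppose that for all $p,q\in[0,1]$,

$$\frac\varepsilon l\big(1-(1-q)^l\big)\le q(1-p)^{l-1}+\mu p^2. \tag{1}$$

Then, for the target $l$SAT,

$$c^\circ\le\frac{1+\mu+\nu\varepsilon/l}{l-2+\varepsilon}.$$

**Proof:** Put $d=l-1$ and fix $\sigma\in(0,1)$. Since $(1-p)^d+d^2p^2\ge1-dp+d^2p^2\ge1/2$, we have $q/2\le q(1-p)^d+d^2p^2$. Add $\sigma$ times this inequality to $1-\sigma$ times (1). After replacing $\varepsilon$ by $(1-\sigma)\varepsilon$ and $\mu$ by $\mu+\sigma d^2$, we have $\varepsilon<1$ and

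$$\frac\varepsilon l\big(1-(1-q)^l\big)+\frac{\sigma q}2\le q(1-p)^d+\mu p^2. \tag{2}$$

It suffices to prove the conclusion for these new parameters, since we may then let $\sigma\to0$.

*Parameters.* Fix $\eta>0$. For an integer $n\ge2$ let $\tau=1/(1-(1-1/n)^d)$. Then $\tau\le n$ and $\tau(1-1/n)^d=\tau-1$, and $\tau/n\to1/d$ as $n\to\infty$. Take $n$ large enough that

$$\varepsilon\tau\le\tau-1,\qquad\frac{d^2}{2\sigma n}+\frac\mu n\le\frac\eta2. \tag{3}$$

Let $t_0=2+2n/\eta$, take an integer $m\ge\max\{3,\,nt_0^2/(2\eta)\}$, and put $N=nm$. For $s=0,\dots,m$ define

$$f(s)=\frac{\varepsilon\tau m}l\big(1-(1-s/m)^l\big).$$

The increments of $f$ lie in $[0,\varepsilon\tau]$, and $f(1)\to\varepsilon\tau$ as $m\to\infty$. Set $\lambda=\tau-f(1)>0$. Let $\Gamma_m$ be a one-hot gadget for $\mathrm{OR}_m$ of cost $c^\circ m+o(m)$, and let $\beta$ be its performance.

*The gadget.* The primary variables are $x_1,\dots,x_N$. For every partition $\Pi$ of $\{1,\dots,N\}$ into $m$ blocks of size $n$, introduce fresh variables $z_B$, one for each $B\in\Pi$. Include the following clauses, with all weights divided by the number of partitions.

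- **(A)** For each $B\in\Pi$ and $(i_1,\dots,i_d)\in B^d$, the clause $x_{i_1}\vee\dots\vee x_{i_d}\vee\neg z_B$, with weight $\tau/n^d$.
- **(B)** For each $(B_1,\dots,B_l)\in\Pi^l$, the clause $z_{B_1}\vee\dots\vee z_{B_l}$, with weight $\varepsilon\tau m/(lm^l)$.
- **(C)** A copy of $\Gamma_m$ on the $z_B$, with fresh auxiliary variables and with weights multiplied by $\lambda$.

Also include the following clauses once.

- **(D)** For each ordered pair $i\ne i'$, the clause $\neg x_i\vee\neg x_{i'}$, with weight $\mu\tau m/N^2$.
- **(E)** With new variables $y_1,\dots,y_N$, the clauses $\neg x_i\vee y_i$ for $i\ge1$, and $\neg y_{i-1}\vee y_i$ and $\neg y_{i-1}\vee\neg x_i$ for $i\ge2$, each with weight $\eta$.

Let $W'\le\mu\tau m+3\eta N$ be the total weight of (D) and (E), and write $t=|x|$. If $t=1$, all these clauses can be satisfied. In general, two successive ones $x_i=x_{i'}=1$ force a violation along the implications

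$$x_i\to y_i\to\dots\to y_{i'-1}\to\neg x_{i'},$$

and different successive pairs use disjoint sets of clauses. So for $t\ge1$ the violated weight in (D) and (E) is at least

$$\mathrm{pen}(t)=\frac{\mu\tau m\,t(t-1)}{N^2}+\eta(t-1).$$

For a given $\Pi$, let $I=\{B:z_B=1\}$, and let $p_B$ be the fraction of ones of $x$ in $B$. Before division by the number of partitions, the satisfied weight in (A)–(C) is at most $\tau m+\lambda\beta+G_\Pi(x,I)$, where

$$G_\Pi(x,I)=f(|I|)-\tau\sum_{B\in I}(1-p_B)^d-\lambda\cdot\mathbf 1[I=\emptyset].$$

Equality is attainable when $|I|=1$. Put $G^*=f(1)-\tau+1$, and note that $-n\le G^*\le1$. We claim that the construction is a one-hot gadget of performance

$$\alpha=\tau m+\lambda\beta+G^*+W' .$$

For $x=e_i$, let $I$ consist of the block containing $i$, in every partition. This attains $\alpha$.

For $x=0$, we have $G_\Pi(0,\emptyset)=-\lambda=G^*-1$. For nonempty $I$ we have $G_\Pi(0,I)=f(|I|)-\tau|I|\le f(1)-\tau=G^*-1$. This gives condition 2 of Definition 2.2.

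It remains to prove, for $t\ge1$ and a uniformly random $\Pi$, that

$$\mathbb E_\Pi\max_IG_\Pi(x,I)\le G^*+\mathrm{pen}(t). \tag{4}$$

*The case $t\le t_0$.* Suppose no block contains two ones of $x$. Then $\tau(1-p_B)^d\ge\tau-1$ for every block. By (3), the increments of $f$ are at most $\tau-1$, so $G_\Pi(x,I)\le G^*$ for all $I$.

For an arbitrary partition, at most $t$ blocks contain a one, so $G_\Pi(x,I)\le G_\Pi(0,I)+\tau t\le G^*+\tau t$. Two given indices share a block with probability at most $1/m$. The left side of (4) is therefore at most

$$G^*+\tau t\cdot\frac{t(t-1)}{2m}\le G^*+\eta(t-1).$$

*The case $t>t_0$.* Let $p=t/N$ and $q=|I|/m$. We have

$$(1-p_B)^d\ \ge\ (1-p)^d-d|p_B-p|\ \ge\ (1-p)^d-\frac\sigma2-\frac{d^2}{2\sigma}(p_B-p)^2 .$$

Together with (2), this gives, for every $I$,

$$G_\Pi(x,I)\le\mu\tau mp^2+\frac{\tau d^2}{2\sigma}\sum_{B\in\Pi}(p_B-p)^2 .$$

A random block of a random partition is a uniform $n$-subset, so its $p_B$ has mean $p$ and variance at most $p/n$. The last sum thus has expectation at most $mp/n=t/n^2$. Using $\tau\le n$ and (3), the left side of (4) is at most

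$$\frac{\mu\tau m\,t(t-1)}{N^2}+\frac{\mu t}N+\frac{d^2t}{2\sigma n}\ \le\ \frac{\mu\tau m\,t(t-1)}{N^2}+\frac{\eta t}2 .$$

Since $t>t_0$, we have $\eta t/2\le\eta(t-1)-n\le\eta(t-1)+G^*$. This proves (4).

*The cost.* Under either measure, the gadget costs at most

$$\tau m\,(1+\mu+\nu\varepsilon/l)+\lambda\cdot\mathrm{cost}(\Gamma_m)+3\eta N+1 .$$

Divide by $N=nm$ and let $m\to\infty$. Since $\lambda\to(1-\varepsilon)\tau$,

$$c^\circ\le\frac\tau n\big(1+\mu+\nu\varepsilon/l+(1-\varepsilon)c^\circ\big)+3\eta .$$

Let $n\to\infty$, then let $\eta\to0$, and solve for $c^\circ$. □

Let $c_l$ be the limit $c$ of Lemma 3.1 for the target $l$SAT when cost means performance.

**Theorem 4.3** For every $l\ge3$, we have $(l-2)c_l\le1-l^{-l-3}$.

**Proof:** Take $\varepsilon=l^{1-l}$ and $\mu=\varepsilon l/(l-1)^2$. The left side of (1) is at most $\min\{\varepsilon q,\varepsilon/l\}$. If $p\le1-1/l$, then $(1-p)^{l-1}\ge\varepsilon$. Otherwise $\mu p^2\ge\varepsilon/l$. So (1) holds.

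Since $\varepsilon-(l-2)\mu=\varepsilon/(l-1)^2$, Lemma 4.2 gives

$$(l-2)c^\circ\le1-\frac{\varepsilon}{(l-1)^2(l-2+\varepsilon)}\le1-\frac\varepsilon{(l-1)^3}.$$

Lemma 3.2 then gives $(l-2)c_l\le1-\varepsilon/(l-1)^4\le1-l^{-l-3}$. □

**Theorem 4.4** There are gadgets reducing $\mathrm{OR}_k$ to 3SAT of performance at most $(147/164+o(1))k$. There are also such gadgets of weight at most $(473/492+o(1))k$.

**Proof:** Take $\varepsilon=16/25$ and $\mu=3/10$, and put $r=1-p$. If $r\ge4/5$, then (1) holds because its left side is at most $\varepsilon q$.

If $r<4/5$, the concave function $\frac\varepsilon3(1-(1-q)^3)-qr^2$ is maximized at $1-q=5r/4$. Its value there is $\frac{16}{75}-r^2+\frac56r^3$. With $s=5r\in[0,4]$,

$$\begin{aligned}150\Big(\tfrac3{10}(1-r)^2-\tfrac{16}{75}+r^2-\tfrac56r^3\Big)&=13-18s+7.8s^2-s^3\\&=(s-1.73)^2(4.34-s)+0.0093s+0.010814>0,\end{aligned}$$

where all decimals are exact. So (1) holds.

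Lemma 4.2 gives $c^\circ\le65/82$ for performance and $c^\circ\le227/246$ for weight. Lemma 3.2 turns these into $147/164$ and $473/492$. □

## 5 Lower Bounds

The bounds of this section hold for one-hot gadgets, with any number of auxiliary variables. They all use one family of dual solutions, which we present as linear functionals.

### 5.1 A dual solution

Let $F$ be a one-hot $\alpha$-gadget. For each $j$, fix an assignment $b_j$ to all the variables that extends $e_j$ and has $F(b_j)=\alpha$. The **column** of a variable $v$ is $S_v=\{j:b_j(v)=1\}$.

Complement every auxiliary variable with $|S_v|>k/2$, and then substitute 0 for every variable whose column is empty. The result is a one-hot gadget with the same performance and weight, possibly containing constant constraints. So we may assume

$$1\le|S_v|\le k/2\qquad\text{for every variable }v.$$

Give $v$ the threshold $\phi_v=1/|S_v|-2/k$. For $0\le t<1-2/k$, let $b_{j,t}$ be obtained from $b_j$ by setting to 0 every variable with $\phi_v>t$. Thus the most rarely used variables are erased most often.

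For a function $C$ of the variables, let $E_p(C)$ be its expectation when each variable is independently 1 with probability $p$. Given $\gamma\ge0$ and $p\in[0,1]$, define

$$h(C)=\frac1k\sum_jC(b_j),\qquad L(C)=\sum_j\int_0^{1-2/k}\big(C(b_j)-C(b_{j,t})\big)\,dt,\qquad\Lambda=L+\gamma\,(h-E_p).$$

The functional $\Lambda$ is linear and vanishes on constants.

**Lemma 5.1** We have $h(F)=\alpha$ and $\Lambda(F)\ge k-2$.

**Proof:** The first statement is immediate. A primary variable has threshold $1-2/k$, so it is 0 in every $b_{j,t}$. Hence $F(b_{j,t})\le\alpha-1$ and $L(F)\ge k(1-2/k)=k-2$. Finally, $E_p(F)\le\alpha=h(F)$. □

### 5.2 Reductions to $l$SAT

**Lemma 5.2** Let $C$ be a clause with $a$ positive and $b$ negative literals, and write $h=h(C)$. Then

1. $L(C)\le a$;
2. if $b=0$, then $L(C)\le a-2h$;
3. if $b=1$, then $L(C)\le a-1+2(1-h)$, and $h\ge1/2$.

**Proof:** Let $P$ be the union of the columns of the positive variables. For $j\in P$, let $v(j)$ be a positive variable of least threshold among those whose column contains $j$. A variable $v$ is chosen at most $|S_v|$ times, so for every $P'\subseteq P$,

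$$\sum_{j\in P'}\phi_{v(j)}\le\#\{v(j):j\in P'\}-\frac{2|P'|}k\le a-\frac{2|P'|}k. \tag{5}$$

Erasing variables never falsifies a negative literal. So an index $j\notin P$ contributes at most 0 to $L(C)$, and an index $j\in P$ contributes at most $\phi_{v(j)}$. With (5), this proves the first statement. It also proves the second, since $h=|P|/k$ when $b=0$.

Now let $\neg u$ be the only negative literal. Then $1-h=|S_u\setminus P|/k\le1/2$, and

$$L(C)=\sum_{j\in S_u\cap P}\max\{\phi_{v(j)}-\phi_u,\,0\}-|S_u\setminus P|\,\phi_u .$$

If some positive variable has threshold below $\phi_u$, it is not $v(j)$ for any nonzero term of the sum. In that case (5) gives $L(C)\le a-1$. Otherwise the maxima may be dropped, and

$$L(C)=\sum_{j\in S_u\cap P}\phi_{v(j)}-|S_u|\phi_u\le a-\frac{2|S_u\cap P|}k-1+\frac{2|S_u|}k=a-1+2(1-h).\qquad\square$$

**Theorem 5.3** Consider a one-hot gadget reducing $\mathrm{OR}_k$ to $l$SAT. If $l\ge3$ and the gadget is perfect, then $\alpha\ge(k-2)/(l-2)$. If $l\ge4$, then $W\ge(k-2)/(l-2)$, whether or not the gadget is perfect.

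**Proof:** By Lemma 5.1, it suffices in each case to choose $\gamma$ and $p$ so that $\Lambda(C)\le l-2$ for every clause $C$ of the gadget.

For a perfect gadget take $\gamma=0$. Every clause has $h=1$. Lemma 5.2 bounds $L(C)$ by $a-2$, $a-1$ or $a$, according as $b=0$, $b=1$ or $b\ge2$. Each bound is at most $l-2$, since $a+b\le l$.

For $l\ge4$ take $\gamma=2$ and $p=1$. If $a\ge1$, then $\Lambda(C)=L(C)-2(1-h)$, and the same three bounds hold. If $a=0$, then $\Lambda(C)\le2h\le2\le l-2$. □

Theorem 4.4 shows that the second statement is false for $l=3$.

**Theorem 5.4** For $l\ge3$, every one-hot $\alpha$-gadget reducing $\mathrm{OR}_k$ to $l$SAT satisfies

$$\alpha\ge\big(1-(l-1)^{2-l}\big)\frac{k-2}{l-2}.$$

For $l=3$ it satisfies $\alpha\ge\frac7{10}(k-2)$.

**Proof:** Take

$$r=\frac1{l-1},\qquad p=1-r,\qquad\gamma=\frac l{1-r^l},\qquad\rho=l-2+\gamma p^2r^{l-2}.$$

Then $r\le p$ and $\gamma=l+\gamma r^l$. From $lp=(l-1)(1-r^2)$ we get $\gamma p\le l-1$, and hence $\gamma p^2\le l-2$. In particular,

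$$\rho\le(l-2)(1+r^{l-2})<\gamma .$$

For $l=3$ we have $\rho=10/7$. So it is enough to prove $\Lambda(C)\le\rho\,h(C)$ for every clause, since Lemma 5.1 then gives $k-2\le\rho\alpha$.

In the notation of Lemma 5.2,

$$\Lambda(C)=L(C)-\gamma(1-h)+\gamma r^ap^b .$$

In each case below we use the convexity of $a\mapsto a+\mathrm{const}\cdot r^a$ to bound it by its values at the ends of the range of $a$.

*Case $b=0$.* The function $a+\gamma r^a$ equals $\gamma$ at both $a=0$ and $a=l$. Therefore

$$\Lambda(C)\le\gamma-2h-\gamma(1-h)=(l-2+\gamma r^l)\,h\le\rho h .$$

*Case $b=1$.* For $0\le a\le l-1$ we have $a+\gamma pr^a\le l-1+\gamma pr^{l-1}$. Therefore

$$\Lambda(C)-\rho h\le l-2+\gamma pr^{l-1}-(\gamma-2)(1-h)-\rho h .$$

The right side is affine in $h\in[1/2,1]$. At $h=1$ it equals $\gamma pr^{l-2}(r-p)\le0$. At $h=1/2$ it equals $-\gamma r^{l-2}(p-r)^2/2\le0$.

*Case $b\ge2$.* For $0\le a\le l-2$ we have $a+\gamma p^2r^a\le\rho$. Therefore $\Lambda(C)\le\rho-\gamma(1-h)\le\rho h$. □

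Theorems 4.3, 4.4 and 5.4 together give the bounds announced in the introduction.

**Corollary 5.5** For every $l\ge3$, we have $l^{-l-3}\le1-(l-2)c_l\le(l-1)^{2-l}$. Moreover, $7/10\le c_3\le147/164$.

### 5.3 Reductions to binary constraints

**Theorem 5.6** Every one-hot $\alpha$-gadget reducing $\mathrm{OR}_k$ to 2LIN, 2CSP or 2SAT satisfies

$$\alpha\ge\kappa\,\frac{k-2}2+\frac{\sqrt{k-1}}{4\pi}.$$

Its weight is at least $k-2$, and at least $2(k-2)$ in the case of 2SAT.

**Proof:** Expand the quadratic function $F$ as in Section 2, and let $J=\sum|F_{uv}|$.

*The leading term.* Take $\gamma=2$ and $p=1/2$. Write $\delta_v=|S_v|/k$. Name the two variables of each pair so that $\delta_u\le\delta_v$, and put $\theta_{uv}=|S_u\cap S_v|/|S_u|$. We have $L(v)=|S_v|\phi_v$ and $L(uv)=|S_u\cap S_v|\phi_u$. It follows that $\Lambda(v)=0$ and $\Lambda(uv)=\theta_{uv}-1/2$. Hence $\Lambda(\tilde v)=0$ and $\Lambda(\tilde u\tilde v)=4\theta_{uv}-2$. Lemma 5.1 now gives

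$$J-\frac{k-2}2\ \ge\ \sum_{\{u,v\}}\big(|F_{uv}|-F_{uv}(2\theta_{uv}-1)\big), \tag{6}$$

and every term on the right is nonnegative.

For a Boolean function of two variables, the coefficient of $\tilde u\tilde v$ has absolute value at most $1/2$, and at most the mean of the function. For a 2-clause this absolute value is $1/4$ and the mean is $3/4$. So $W\ge2J$, and $W\ge4J$ for 2SAT, which proves the weight bounds. Also $F_0\ge\kappa J$. Put $\Delta=\alpha-F_0$, which is nonnegative because $F_0$ is the mean of $F$. Then

$$\alpha\ge\kappa J+\Delta. \tag{7}$$

*The second term.* Let $\varrho_{uv}$ be the correlation coefficient of $b_j(u)$ and $b_j(v)$ for a uniform index $j$. Then

$$\varrho_{uv}=(\theta_{uv}-\delta_v)\sqrt{\frac{\delta_u}{(1-\delta_u)\,\delta_v(1-\delta_v)}} .$$

Since $\delta_u\le\delta_v\le1/2$, we have $|\varrho_{uv}|\le2|\theta_{uv}-\delta_v|$. Let $T=\sum|F_{uv}\varrho_{uv}|$, and let $U$ be the part of this sum coming from pairs with $F_{uv}\varrho_{uv}<0$.

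Consider such a pair. If $F_{uv}>0$, then $\theta_{uv}<\delta_v\le1/2$, and its term in (6) is at least $|F_{uv}|$. If $F_{uv}<0$, then $\theta_{uv}>\delta_v$, and its term is $2\theta_{uv}|F_{uv}|$. In both cases the term is at least $|F_{uv}\varrho_{uv}|$. Thus

$$J\ge\frac{k-2}2+U. \tag{8}$$

Next, centre and normalize each vector $(b_j(v))_{j\le k}$. The resulting unit vectors have inner products $\varrho_{uv}$. Assign the variables by a random hyperplane through the origin [8]. Then $\mathbb E\,\tilde v=0$ and $\mathbb E\,\tilde u\tilde v=\frac2\pi\arcsin\varrho_{uv}$. The latter has the sign of $\varrho_{uv}$, and its absolute value lies between $\frac2\pi|\varrho_{uv}|$ and $|\varrho_{uv}|$. Since $F\le\alpha$ everywhere,

$$\Delta\ge\frac2\pi(T-U)-U .$$

Combining this with (7), (8), $\Delta\ge0$ and $\kappa\ge1$ gives

$$\alpha-\kappa\,\frac{k-2}2\ \ge\ U+\frac\Delta2\ \ge\ \frac{T-U}\pi+\frac U2\ \ge\ \frac T\pi. \tag{9}$$

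It remains to bound $T$. Fix $i$. Let $D(j)$ be the increase in $F$ when $x_i$ goes from 0 to 1 and all other variables are set as in $b_j$. Thus

$$D(j)=2F_{x_i}+2\sum_{v\ne x_i}F_{x_iv}\,\tilde v(b_j).$$

The gadget conditions give $D(i)\ge1$, and $D(j)\le0$ for $j\ne i$. So, over a uniform $j$,

$$\operatorname{Cov}\big(D(j),\tilde x_i(b_j)\big)=\frac2k\Big(D(i)-\frac1k\sum_jD(j)\Big)\ge\frac{2(k-1)}{k^2}.$$

On the other hand, $\tilde x_i(b_j)$ has standard deviation $2\sqrt{k-1}/k$, and each $\tilde v(b_j)$ has standard deviation at most 1. The covariance is therefore at most

$$\frac{4\sqrt{k-1}}k\sum_{v\ne x_i}|F_{x_iv}\varrho_{x_iv}| .$$

Hence the last sum is at least $\sqrt{k-1}/(2k)$. Summing over $i$ counts each pair at most twice, so $T\ge\sqrt{k-1}/4$. Substituting in (9) completes the proof. □

Theorems 4.1 and 5.6 together give the following.

**Corollary 5.7** As $k\to\infty$, the optimal performance of a gadget for $\mathrm{OR}_k$ is $k/2+\Theta(\sqrt k)$ for 2LIN and 2CSP, and $3k/2+\Theta(\sqrt k)$ for 2SAT. This holds whether or not strictness is required.

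The lower bounds extend beyond clauses. Suppose a constraint has a falsifying assignment with $k\ge3$ satisfying assignments at Hamming distance one from it. In any gadget for that constraint, fix the primary variables outside those $k$ coordinates, and complement the remaining ones as needed. What is left is a one-hot gadget for $\mathrm{OR}_k$, so Theorems 5.3, 5.4 and 5.6 apply.
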